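# OPTIMAL PACKINGS WITH FREE CIRCLES FOR INFINITELY MANY "PACKING CIRCLES IN A UNIT SQUARE" PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of packing $n$ equal circles in a square is solved exactly for an infinite sequence of instances in which every optimal packing has free circles. The instances are $n=((p+1)(q+1)+1)/2$, where $p=5a+3b$, $q=a+5b$, and $(a,b)$ is a sufficiently large positive integer solution of $3b^2-a^2=2$. For these $n$ the optimum is given by an explicit quadratic equation. The optimal packing is a hexagonal arrangement cut by a fault, which follows a billiard trajectory between two corners. The circles in these two corners are free, and all the others are determined up to the symmetries of the square. The size threshold is not computed. As a tool, we prove that a square of side $L$ holds at most $\frac2{\sqrt3}L^2+(1+\frac1{\sqrt3})L+O(1)$ points with mutual distances at least 1, where the linear coefficient is best possible.

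**Key words.** circle packing, free circle, optimality proof, Oler's inequality, Pell equation

**AMS subject classifications.** 52C15, 52C25, 90C26

## 1. Introduction

A verified solution of a circle packing problem consists of a global part, which confines all optimizers to a small region, and a local part, which examines that region. Markót and Csendes [8] carried this out for 28, 29, and 30 circles in a square. They had to treat *free circles* separately, because such circles produce a continuum of optimizers. Their results are enclosures, so the exact contacts and the freedom of a circle are settled only within a tolerance.

This raises the question of whether free circles are an effect of small size, or occur in optimal packings for arbitrarily large $n$. We show that they occur for infinitely many $n$, and we determine the whole continuum of optimizers in these cases. The proof uses no computer.

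The results are stated in §2, and the packing is constructed in §3. Sections 4 and 5 give an upper bound with a sharp boundary term. In §6 this bound is used to locate all optimizers, and in §7 they are determined exactly.

## 2. Problem definition and history

We use the point formulation. Let $m_n$ be the largest possible minimum distance of $n$ points in the unit square. Equivalently, $1/m_n$ is the least $L$ for which $[0,L]^2$ contains a *packing* of $n$ points, that is, a set with mutual distances at least 1. As in [8], a point of an optimal packing, or its circle, is *free* if it can be moved alone along some segment without loss of optimality.

Optimal packings are known for $n\le33$ and $n=36$, in most cases by computer-aided proofs [7, 8, 9]. Graham and Lubachevsky [6] found patterns that appear optimal up to a threshold and then fail. Nurmela, Östergård, and aus dem Spring [10] obtained conjecturally optimal packings by stretching the hexagonal lattice uniformly, using rational approximations of $\sqrt3$. Connelly et al. [3] studied the corresponding packings of the square torus. Boll et al. [2] named the optimality of infinite families as a goal, and we know of no published result of this kind for the square. Faults resembling the path of a bouncing ball were observed numerically by Amore and Morales [1]. The standard upper bound is Oler's inequality $n\le\frac2{\sqrt3}L^2+2L+1$ [11].

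Put $s=\sqrt3/2$. Let $(a,b)=(1,1),(5,3),(19,11),\dots$ run through the positive integer solutions of $3b^2-a^2=2$, and set
$$p=5a+3b,\quad q=a+5b,\quad A=\tfrac{3(a+b)}2,\quad B=\tfrac{a+3b}2,\quad n=\tfrac{(p+1)(q+1)+1}2. \tag{2.1}$$
Thus $n=32,368,4838,\dots$. Let $L^*$ be the root in $(p/2,qs)$ of
$$\Big(\frac12+\frac{L-p/2}{A}\Big)^2+\Big(s-\frac{qs-L}{B}\Big)^2=1. \tag{2.2}$$

**THEOREM 2.1.** *For all sufficiently large $n$ of the form (2.1), $m_n=1/L^*$. Up to a symmetry of the square, every optimal packing coincides with the packing (3.3), except for the positions of two corner points. These two points are free, and no other point is.*

In particular, the uniformly stretched hexagonal pattern, which has no free circle, is not optimal for these $n$.

**THEOREM 2.2.** *There is an absolute constant $C$ such that every packing in a square of side $L$ has at most $\frac2{\sqrt3}L^2+(1+\frac1{\sqrt3})L+C$ points. The coefficient of $L$ cannot be lowered.*

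We write $x^\pm=\max(\pm x,0)$. In estimates, $C$ denotes varying constants. The letters $a,b,A,B$ have local meanings in §§4–5.

## 3. The candidate packing

Put $p_0=p/2=A+a$ and $q_0=q/2=B+b$. Then
$$Ab-Ba=p_0b-q_0a=Aq_0-Bp_0=1,\qquad 3q^2-p^2=44 .$$
With $\alpha=L-p/2$ and $\beta=qs-L$, equation (2.2) reads
$$\Phi(L,A,B):=\alpha B-\sqrt3\,\beta A+\alpha^2B/A+\beta^2A/B=0 .$$
Let $\alpha^*,\beta^*$ correspond to $L^*$, and put $\kappa=\alpha^{*2}B/A+\beta^{*2}A/B$. The determinant identities give
$$b\alpha^*-\sqrt3a\beta^*=\frac{\alpha^*-a\kappa}A,\qquad q_0\alpha^*-\sqrt3p_0\beta^*=\frac{\alpha^*-p_0\kappa}A. \tag{3.1}$$
Since $\alpha^*+\beta^*\sim11/(2p_0)$ and $\alpha^*\sim3\beta^*$, we have
$$\frac{p_0\kappa}{\alpha^*}\to\frac{11}{2\sqrt3}=3.175\ldots,\qquad \frac{a\kappa}{\alpha^*}\to\frac{11}{3+5\sqrt3}=0.943\ldots. \tag{3.2}$$

A *site* is a pair $(i,j)\in\mathbb Z^2$ with $i+j$ even. The points $(i/2,js)$ form the hexagonal lattice $\Lambda$, and $[0,p]\times[0,q]$ contains $n$ sites. Let
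$$\xi(i,j)=\frac{Ai}{2p}-\frac{Bj}{2q},\qquad F=\begin{cases}\xi,&\xi\in\mathbb Z,\\ \lfloor\xi\rfloor+\frac12,&\xi\notin\mathbb Z.\end{cases}$$
Put $t=(t_1,t_2)=(\alpha^*/A,\beta^*/B)$ and $v=(1/2,s)$. A bar denotes reflection in the horizontal axis, so (2.2) says $|v+\bar t|=1$. The candidate is
$$z(i,j)=(i/2,js)+F(i,j)\,t+F(i,-j)\,\bar t,\qquad 0\le i\le p,\ 0\le j\le q. \tag{3.3}$$
The jumps of $F$ lie on the lines $\xi\in\mathbb Z$. Folded into the rectangle, these lines form a billiard trajectory, which is the fault.

**LEMMA 3.1.** *For large $n$, (3.3) is a packing in $[0,L^*]^2$. Two corner points touch no other point, and every remaining point is held fixed by its contacts.*

*Proof.* Since $F$ is odd and commutes with integer shifts of $\xi$, the boundary sites are mapped onto the walls. At sites, $\xi\in\frac1{pq}\mathbb Z$. If $\xi\in\mathbb Z$, then $i=p_0i'$ and $j=q_0j'$, where $Ai'+Bj'$ and $p_0i'+q_0j'$ are even. Hence $i',j'$ are even, and the site is a corner. As $A$ and $B$ are coprime, exactly two corners have $\xi\in\mathbb Z$. Call them *singular*.

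A step $(1,1)$ increases $\xi$ by $1/(pq)$, and a step $(1,-1)$ increases it by less than 1. So away from the singular corners every diagonal edge is $v$, $v+\bar t$, or a mirror image of these, and has length 1. Horizontal edges have length at least 1, because $F$ is nondecreasing in $i$. All other distances are at least $\sqrt3-o(1)$.

The surroundings of the two singular corners are congruent. At the origin,
$$z(1,1)=(\tfrac12+t_1,s),\qquad z(2,0)=(1+t_1,0),\qquad z(0,2)=(0,2s-t_2).$$
Thus $z(0,0)=0$ touches no other point. The three remaining diagonal contacts of $z(1,1)$ lie in no closed half-plane. Every other point is held by all its diagonal neighbours and the walls. □

## 4. A weight function for edges

For a triangle $T$ put $K(T)=\frac8{\sqrt3}\operatorname{area}(T)-2$. Triangulation proofs of Oler's inequality [5] sum such area excesses. We add an odd function of the edge vectors, which cancels on interior edges and detects the orientation of the packing. This is the calibration idea of the calculus of variations.

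Let $e$ be a vector of length $\ell\in[1,\sqrt2]$ with horizontal component $w>0$. Write its slope angle as $\pm30^\circ x$, and put
$$t=\ell^2-1,\qquad \ell=2\sin(30^\circ(1+y)),\qquad 0\le y\le\tfrac12 .$$
Define
$$\nu(\xi)=\tfrac{8\xi-\xi^2}7,\qquad r=\tfrac23y^2,\qquad u=\tfrac87y^2,\qquad z=\nu(y)+r .$$
Let $N_y$ be the odd function with $N_y(\xi)=\nu(\xi)+\frac23y\min(\xi,y)$ for $\xi\ge0$. Set
$$M(e)=\begin{cases}1-N_y(x-2),&x\ge2-y,\\ 1+\max\{z,\ 1-\nu(x)+u\},&x\le2-y,\end{cases}$$
and $M(-e)=-M(e)$. For vertical vectors take a one-sided limit. Put
$$c_0=1-\tfrac1{\sqrt3},\qquad c_1=1+\tfrac1{\sqrt3},\qquad H(e)=M(e)-c_1w,$$
where $w$ is now signed. Let $M_1(\theta)$ be the value of $M$ on the unit vector of direction $\theta$.

From $t=1-2\cos(60^\circ(1+y))$ one checks that $y$ is concave in $t$, while $y^2$ and $z$ are convex. Hence
$$r\le t/6,\qquad \tfrac47t\le z\le0.703\,t,\qquad r_t\le0.32,\qquad u_t,z_t\le0.8. \tag{4.1}$$

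**LEMMA 4.1.**

(i) *For $w>0$, we have $M_1-r\le M\le M_1$ if $x\ge2$, and $M_1\le M\le M_1+z$ if $x\le2$.*

(ii) $|H(e)|\le c_0|w|+0.3t\le c_0+0.52t$.

(iii) *$M_1(\tau)\ge2-\frac2{\sqrt3}\sin2\tau$ on $[0,60^\circ]$, with equality only at $0,30^\circ,60^\circ$.*

(iv) *$M_1$ is even and nonincreasing on $[0,180^\circ]$, and $M_1(\theta)-M_1(\theta')\le|\theta-\theta'|/30^\circ+\frac1{28}$. If $\theta\ge0\ge\theta'$ and $\theta-\theta'=180^\circ-\gamma\le120^\circ$, then*
$$M_1(\theta)+M_1(\theta')\ge2-\tfrac1{14}-(90^\circ-\gamma)^+/30^\circ .$$

*Proof.* Part (i) is immediate. For (ii) we need $\frac2{\sqrt3}w-0.3t\le M\le2w+0.3t$. The upper bound follows from (i), $M_1\le2\cos\theta$, and $\ell-1\ge0.414t$. The lower bound has three cases.

- For $x\ge2$, use $M\ge\frac67(3-x)-t/6$ and $w\le\sqrt2\frac\pi6(3-x)$.
- For $2-y\le x\le2$, use $M\ge1$ and $w\le\ell^2/2$.
- For $x\le2-y$, use $M\ge1+\frac z2+\frac37(1-x)^+$ and $\frac2{\sqrt3}w\le1+\frac t2+0.428(1-x)^+$.

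Part (iii) is clear on $[30^\circ,60^\circ]$. On $[0,30^\circ]$ it follows from the concavity of $\sin(\pi x/3)/x$. For (iv), replace $\nu$ by the identity. This raises $|M_1|$ by at most $\frac1{28}$, and gives a function that is 1-Lipschitz in $x$ and whose values at $x$ and $3-x$ add up to 2 for $0\le x\le3$. □

For a polygon $U$, let $H(\partial U)$ be the sum of $H$ over its counterclockwise edges. It equals $M(\partial U)$.

**LEMMA 4.2.** *If all sides of $T$ lie in $[1,\sqrt2]$, then $K(T)\ge0.3\max t$ and $|H(\partial T)|\le0.99K(T)$.*

*Proof.* The area is a concave function of the squared sides, being half the square root of a Gram determinant. At the vertices of $[1,2]^3$, the values of $K+2$ are $2$, $2.309\ldots$, $3.055\ldots$, and $4$. This proves the first claim, and also
$$0.32(\ell^2+\ell'^2)+0.8\,\ell''^2\le0.99(K+2) \tag{4.2}$$
for the sides in any order.

The triangle is not obtuse, and we may assume that no side is vertical. Let $c$ join its leftmost and rightmost vertices, and let $a,b$ be the other sides, all directed to the right. We must bound $I=M(a)+M(b)-M(c)$. Write the angle opposite a side $e$ as $30^\circ(2+d_e)$. After reflections,
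$$x:=x_c\ge0,\qquad x_a=2+d_b+x,\qquad x_b=2+d_a-x .$$

*Step 1: scaling.* Under dilation, differentiate with respect to $\log\ell^2$. The derivative of $K$ is $K+2$. By (4.1), $|M_t|\le0.32$ for $x\ge2-y$, and $0\le M_t\le0.8$ for $x\le2$. Also $x_c\le2$. So (4.2) bounds the derivatives of $\pm I$, except for that of $+I$ when $x_a,x_b\le2$. In that case $a$ and $b$ meet at an angle of at least $60^\circ$, and $0.8(\ell_a^2+\ell_b^2)\le1.7\ell_a\ell_b\le0.85(K+2)$. We may therefore assume that the sides $e_1,e_2,e_3$ have lengths $1=\ell_1\le\ell_2\le\ell_3$.

*Step 2: two majorants.* Put $Y=-d_1$. The cosine law gives
$$y_3\le Y\le0.62,\qquad -y_3\le d_2\le\min(y_2,0.31),\qquad d_3=Y-d_2\le2y_3 .$$
Let $\sigma=\nu(2y_3)-z_3=\frac87y_3-\frac{23}{21}y_3^2$, and put
$$\Psi_0=\sigma+z_2,\qquad \Psi_1=\tfrac87Y+\tfrac{20}{21}y_3d_2-\tfrac17y_3^2+r_2 .$$
Direct expansion gives $r\le u\le z$, together with
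$$u_3\le\sigma,\qquad \nu(y_3)-u_3\le\sigma,\qquad z_3-\tfrac67d_3+r_2\le\Psi_0,\qquad \tfrac87Y+r_2-u_3\le\Psi_1,$$
$$\nu(Y-\zeta)+N_{y_3}(\zeta)+r_2\le\Psi_1\quad\text{for }-y_3\le\zeta\le d_2. \tag{4.3}$$
We claim that $|I|\le\max(\Psi_0,\Psi_1)$.

Put $G_e(\xi)=N_{y_e}(\max(\xi,-y_e))$. Then $M(e)\ge1-G_e(x_e-2)$. Call $e$ *flat* if this inequality is strict, which forces $x_e<1$. In particular $a$ is not flat. The function
$$\Gamma(x)=G_a(d_b+x)+G_b(d_a-x)-\nu(x)$$
decreases on $[0,d_a+y_b]$, since its derivative there is at most $\frac{31}{21}-\frac67-\frac57$.

*(a) The bound for $-I$ when $c$ is flat.* By the subadditivity of $\nu$,
$$-I\le u_c+\Gamma(x)\le u_c+\max\{\Gamma(0),\ \nu(d_b^+)-z_b+r_a\}.$$
The second alternative gives at most $\Psi_0$, because $\nu(d_b^+)-z_b$ is at most $\sigma$ for $b=e_3$ and at most 0 otherwise. The first gives at most $\Psi_1$, $\sigma+u_2$, or $u_3$, for $c=e_1,e_2,e_3$ respectively.

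*(b) The bound for $-I$ when $c$ is not flat.* Now $M(c)\le1+z_c$. If $c\ne e_3$, we use $G_a+G_b\le1+r_3$. This is clear if one argument is nonpositive, and otherwise the sum is at most $\frac{31}{21}\cdot0.62$. Thus $-I\le z_2+r_3\le\Psi_0$.

If $c=e_3$, then $x_a+x_b=4-d_3$. If both slopes satisfy $x_a,x_b\le2$, then $-I<0$. Otherwise $M(a)+M(b)\ge1+\frac67d_3-r_2$, so $-I\le\Psi_0$.

*(c) The bound for $I$ when $b$ is flat.* Here $x_a>2$ and $d_c>0$. Since $2-x\ge1+d_b$,
$$I\le d_c+u_b-N_{y_c}(\min(y_c,1+d_b)).$$
This is at most $u_3$ if $c=e_2$, and at most $\Psi_0$ if $(b,c)=(e_2,e_3)$. If $(b,c)=(e_1,e_3)$, the minimum is at least $-d_2$, and (4.3) applies.

*(d) The bound for $I$ when $b$ is not flat.* Since $x\le1.62$, we have $M(c)\ge2-\nu(x)+u_c$, so $I\le-\Gamma(x)-u_c$. For $b=e_3$ this is at most $z_3-\frac67d_3\le\Psi_0$. Otherwise replace $x$ by $\max(x,d_a+y_b)$. With $\xi=x+d_b\ge y_b-d_c$ we obtain
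$$I\le z_b-u_c+\nu(\xi-d_b)-G_a(\xi).$$
Concavity of $\nu$ bounds the right side as follows.

| $(a,b)$ | bound |
|---|---|
| $(e_3,e_2)$ | $z_2+\sigma$, since $\xi\ge y_3$ |
| $(e_1,e_2)$ | $z_2+\nu(y_3)-u_3$ |
| $(e_3,e_1)$ | $\Psi_1$, by (4.3) with $\zeta=\max(-\xi,-y_3)$ |
| $(e_2,e_1)$ | $\frac87Y+r_2-u_3$ |

This proves the claim.

*Step 3: comparison with $K$.* Fix $\ell_3$, write $y=y_3$, and vary the angle between $e_1$ and $e_3$. Then $K$ is concave, $d_2$ is linear, and $Y$ and $\ell_2^2$ are convex. So $\Psi_0,\Psi_1$ are convex, and only the cases $\ell_2=1$ and $\ell_2=\ell_3$ need checking.

If $\ell_2=1$, then $\Psi_0=\Psi_1=\sigma$. The log-concavity of $(\sin x)/x$ gives
$$K=\tfrac8{\sqrt3}\sin(30^\circ y)\sin(30^\circ(1-y))\ge1.209\,y(1-y)\ge\sigma/0.99 .$$

If $\ell_2=\ell_3$, then $(K+2)^2=4+\frac{16}3t$ and $t\ge1.8y+y^2/3$. Squaring shows that
$$K\ge2.31y-0.57y^2\ge\nu(2y)/0.99=\Psi_0/0.99 .$$
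In particular $y\le K/2$. Moreover $Y=2d_2$ and $\tan(30^\circ d_2)=\sqrt3K/(8+3K)$, so
$$\frac{\Psi_1}K\le3.31\,\frac{16/7+10K/21}{8+3K}+\frac{11K}{84}.$$
The right side is convex in $K$ and is below $0.97$ at both ends of $[0,1.056]$. □

By Lemma 4.2, $M$ sums to zero around unit equilateral triangles. So on the six unit vectors of directions $\theta+60^\circ\mathbb Z$ it agrees with a linear form $e\mapsto V_\theta\cdot e$.

**LEMMA 4.3.** $(V_\theta+V_{90^\circ-\theta})\cdot(1,1)\le2c_1$ *for every $\theta$.*

*Proof.* Note that $2c_1=\frac{\sqrt2}s\,2\cos15^\circ$. We may take $\theta=\pm15^\circ(1+\lambda)$ with $|\lambda|\le1$. Put $\mu=1-\nu(\frac{1+\lambda}2)$ and $\mu'=1-\nu(\frac{1-\lambda}2)$.

For the plus sign the left side is $\frac{\sqrt2}s(1+\mu+\mu')\cos(15^\circ\lambda)$, and $1+\mu+\mu'=2(1-\frac{1-\lambda^2}{28})$. By convexity in $\lambda^2$,
$$\cos(15^\circ\lambda)\le(1+0.0353(1-\lambda^2))\cos15^\circ,$$
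and $0.0353<\frac1{28}$.

For the minus sign the left side is at most $\frac{\sqrt2}s\big(\sqrt3\cos(15^\circ\lambda)+|\mu-\mu'|\,|\sin(15^\circ\lambda)|\big)$. This is at most $\frac{\sqrt2}s\,2\cos(30^\circ-15^\circ|\lambda|)\le2c_1$. □

## 5. A global bound

### 5.1. Triangles and boundary edges

Call a packing $X\subset Q=[0,L]^2$ *admissible* if it is in general position and every point of $Q$ is within distance 1 of it. After an arbitrarily small dilation and perturbation, every packing extends to an admissible one.

We use the Delaunay triangles whose circumcentres lie in $Q$. Their circumradii are at most 1, so their angles are at least $30^\circ$. Each crossing of $\partial Q$ by a Voronoi edge defines a *boundary edge*, which joins the two nearest points and is directed counterclockwise. Euler's formula for the Voronoi subdivision of $Q$ gives
$$\#\text{triangles}+\#\text{boundary edges}=2|X|-2. \tag{5.1}$$
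The area of $Q$ is the sum of the areas of the triangles, of the trapezoids between the boundary edges and their walls, and of four corner rectangles.

An edge is *long* if its length is at least $\sqrt2$, and *short* otherwise. On long edges put $H=0$, that is, $M=c_1w$. For a side with $t=\ell^2-1$ and opposite angle $\varphi$, put
$$k=\tfrac2{\sqrt3}\big((1+t)\cot\varphi-1+2\varphi-\tfrac\pi2\big).$$
Then $K(T)=\sum k-0.3497\ldots$, summed over the sides. Define $\tilde K(T)$ by replacing $k$ with $\frac2{\sqrt3}(\frac\pi2-1)$ on each long side. The amount removed is $\frac2{\sqrt3}(\ell^2\cot\varphi+2\varphi-\pi)$, which is decreasing in $\varphi$ and odd about $\pi/2$. By the Delaunay property, the two amounts removed at an interior long edge have a nonnegative sum.

For a triangle with one, two, or three long sides, $\tilde K$ is the sum of $k$ over the short sides plus
$$0.3094\ldots,\qquad0.9685\ldots,\qquad1.6276\ldots, \tag{5.2}$$
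respectively. A triangle with exactly one long side is an *ear*.

Consider a short side of a triangle that has a long side. The cosine law gives $\varphi\le45^\circ$ or $\cos\varphi\ge(2-t)/(2\sqrt2)$. Hence $\varphi\le69.3^\circ$, and
$$\frac{\varphi-45^\circ}{30^\circ}\le0.135+0.675t,\qquad k\ge0.697t,\qquad \frac{45^\circ-\varphi}{30^\circ}+0.703t\le k+0.265. \tag{5.3}$$
The second inequality is linear in $t$ and is checked at $t=0,1$. The third follows from it if $\varphi\ge45^\circ$. Otherwise the worst case is $t=0$, $\csc^2\varphi=2+3\sqrt3/\pi$.

For a boundary edge, evaluate $w$, $M$, $H$ in the frame in which its wall is the bottom wall. Let $\tau$ be its slope, let $y,y'$ be the heights of its endpoints, and put $\tan\tau'=(y+y')/w$. The crossing point is at distance $\ell/(2\cos\tau')\le1$ from the endpoints. Thus $\tau\le\tau'\le60^\circ$, and $\tau'\le45^\circ$ if the edge is long.

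A triangle on a long boundary edge has $\varphi\le\pi/2+\tau'$. Therefore $\frac4{\sqrt3}w(y+y')$, plus the amount removed at this edge (if any), is at least $\frac4{\sqrt3}\tau$. Define
$$g(e)=\begin{cases}\frac4{\sqrt3}w(y+y'),&e\text{ short},\\ \frac4{\sqrt3}\tau,&e\text{ long},\end{cases}\qquad E(e)=g(e)+M(e)-2 .$$
For long edges $E\ge0.23$. For short edges, Lemma 4.1 gives
$$E(e)\ge2\min(y,y')+\Big(M_1(\tau)-2+\tfrac2{\sqrt3}\sin2\tau\Big)\ge0. \tag{5.4}$$

Put $\mathcal D(X)=\frac2{\sqrt3}L^2+c_1L-|X|$. The area decomposition and (5.1) yield
$$4\mathcal D(X)+4\ge\sum_T\tilde K(T)+\sum_{e\text{ boundary}}\big(E(e)-H(e)\big). \tag{5.5}$$

### 5.2. Cells

Attach each ear to the triangle or boundary edge across its long side. This partitions the triangles and boundary edges into *cells* of bounded size. Let $W(U)\ge0$ be the sum of $\tilde K$ and $E$ over the members of a cell $U$. Let $\partial U$ be the boundary of the union of its triangles.

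**LEMMA 5.1.** *There is $\eta>0$ such that $H(\partial U)\le(1-\eta)W(U)$ for every cell. If $U$ contains a boundary edge, $H$ is taken in the frame of its wall. Otherwise any frame may be used.*

*Proof.* Lemma 4.2 covers triangles without long sides. Since $W$ is bounded, a fixed positive margin suffices in the other cases.

By Lemma 4.1(ii), (5.2), and (5.3), $\tilde K-|H(\partial T)|$ is at least $-0.536$, $0.545$, or $1.627$ for one, two, or three long sides. This leaves three kinds of cells.

*An ear on a wall.* If $\tau>30^\circ$, then $E\ge0.78$, which suffices. Otherwise one short side rises and the other falls. Let $\gamma$ be the apex angle, and let $\vartheta$ be the sum of $t$ over the short sides. Then
$$(90^\circ-\gamma)^+/30^\circ\le2(\cos\gamma)^+\le\vartheta/\sqrt{1+\vartheta}\le0.177+0.531\vartheta .$$
By Lemma 4.1(i) and (iv),
$$W-H(\partial U)\ge0.309+0.697\vartheta-\tfrac1{14}-\tfrac\vartheta6-0.177-0.531\vartheta>0.05 .$$

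*A pentagon*, made of a triangle with two long sides and two ears. Here $W\ge1.587+0.697\sum t$, summed over the five sides. Only the common vertex of the long edges can be reflex, and its angle lies between $90^\circ$ and $198.6^\circ$. Any two points closer than $\sqrt2$ form a Delaunay edge, so all five diagonals are long.

Label the vertices cyclically as $P_1,P_0,P_2,P_3,P_4$, starting anywhere. Expand $|P_1+P_2-\frac43P_0-\frac13(P_3+P_4)|^2\ge0$, and use $|P_0P_3|^2,|P_0P_4|^2\ge2$ and the Cauchy–Schwarz inequality. This gives
$$\big(|P_1P_2|-\tfrac13|P_3P_4|\big)^2\le\tfrac{20}9+\tfrac43\big(t_{01}+t_{02}\big)+\tfrac23\big(t_{23}+t_{41}\big).$$
Hence the diameter is at most $1.825+0.448\sum t$.

If the pentagon is monotone in the horizontal direction, then $\sum|w|\le3.65+0.896\sum t$. If it is not, the two sides at the reflex vertex contribute at most $\sqrt2\cdot0.325$, and the same bound holds. Thus $|H(\partial U)|\le1.543+0.68\sum t$.

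*A quadrilateral*, made of two ears. It is convex, both diagonals are long, and its angles lie in $(60^\circ,138.6^\circ]$. Also $W\ge0.618+\sum k$. By central symmetry it is enough to bound the clockwise sum $I$ of $M$ from above.

Split the sum of $M_1$ into the contributions of the two pairs of opposite sides. If a pair contributes positively, its sides are not parallel. Call a remaining side *wide* if the angles at its ends then add up to less than $180^\circ$.

A wide side cannot have direction $\theta\in[-60^\circ,60^\circ]$. Indeed, if $\gamma,\gamma'$ are the angles at its ends, the pair contributes $M_1(\theta-180^\circ+\gamma')-M_1(\theta-\gamma)$. This would be nonpositive, since $M_1$ is nondecreasing on $[-180^\circ,0]$. So $M-M_1\le t/6$ on wide sides, while $M-M_1\le0.703t$ on all sides.

If no side is wide, then $I\le\sum k+0.024$.

Suppose only side $i$ is wide, with opposite side $j$. The other two sides deviate from parallel by $\varphi_i-\varphi_j$. By Lemma 4.1(iv) and (5.3),
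$$I\le\sum k+0.28+0.265+\tfrac1{28}+0.012<\sum k+0.6 .$$

Suppose two sides are wide. Let $\gamma'$ be the angle between them, $\gamma$ the opposite angle, and $\vartheta$ the sum of their values of $t$. Their reversed directions bound an arc of length $180^\circ-\gamma'$, which contains the directions of the other two sides. Since both pairs contribute positively, the arc contains $0$.

The other two directions differ by more than $30^\circ$, so their values of $M_1$ add up to at most 3. The two estimates of Lemma 4.1(iv) now give $\sum M_1\le Z+\frac1{14}$, where
$$30^\circ Z=\min\{(\gamma-90^\circ)^+,30^\circ\}+(90^\circ-\gamma')^+ .$$
We claim that $Z\le0.53+0.53\vartheta$.

If $\gamma'>90^\circ$, apply (5.3) to the two parts into which a diagonal cuts $\gamma$. This gives $Z\le\min(1,0.27+0.675\vartheta)$.

If $\gamma'\le90^\circ$, put $c=\min((-\cos\gamma)^+,\frac12)$, and let $P$ be the product of the wide sides. Then $Z\le2c+2\cos\gamma'$, and the cosine law gives $c+P\cos\gamma'\le\vartheta/2$. Thus $Z\le\vartheta$. For $\vartheta\ge1$ we have $P\ge\sqrt{2\vartheta}$, so
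$$Z\le1+(\vartheta-1)/\sqrt{2\vartheta}\le1.052+(\vartheta-1)/2 .$$
The claim follows in all cases, and it gives $I\le\sum k+0.53+\frac1{14}+0.012<\sum k+0.614$. □

### 5.3. Joining the four walls

**THEOREM 5.2.** *Every admissible packing satisfies $\frac\eta2\sum_UW(U)\le4\mathcal D(X)+C$.*

*Proof.* The diagonals of $Q$ divide the plane into four sectors. Let $\chi_1,\dots,\chi_4$ be their indicator functions, mollified at a large fixed scale $R$. Let $H_j$ be $H$ in the frame of the $j$th wall. Define $\Omega(e)=\sum_j\bar\chi_j(e)H_j(e)$, where $\bar\chi_j(e)$ is the mean of $\chi_j$ on $e$.

Interior edges cancel, so the sum of $H$ in (5.5) equals $\sum_U\Omega(\partial U)+O(1)$. Cells within $10R$ of a corner or of the centre contribute $O(1)$. On any other cell, freezing the $\chi_j$ at one point gives at most $(1-\eta)W(U)$. It remains to bound the error made by freezing.

If the cell has a long edge, the error is at most $C/R\le CW/R$.

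For a triangle $T$ without long sides, $H_j(e)=V^j\cdot e+O(K)$ on its sides. Here $V^j$ is the linear form of $H_j$ on a unit equilateral triangle within $O(K)$ of $T$. By Green's formula the error is
$$\int_T\sum_j\det(\nabla\chi_j,V^j)+O(K/R).$$
Near the lower left half-diagonal, $\nabla\chi_{\rm bottom}=-\nabla\chi_{\rm left}=\lambda(1,-1)$ with $\lambda\ge0$. There the integrand is
$$\lambda\big((V_\theta+V_{90^\circ-\theta})\cdot(1,1)-2c_1\big)\le0$$
by Lemma 4.3. The other half-diagonals are equivalent by rotation, and elsewhere the integrand vanishes. Choose $R$ with $C/R\le\eta/2$ and apply (5.5). □

This proves the bound of Theorem 2.2. It is sharp because $\Lambda\cap[0,qs]^2$ has $\mathcal D=O(1)$.

## 6. Locating all the global optimizers

We use the Korn–Poincaré inequality [12]. For a rectangle $Q'$ and $u\in W^{1,1}(Q';\mathbb R^2)$, there is an infinitesimal rigid motion $\rho$ with
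$$\|u-\rho\|_{L^2(Q')}\le C\,\|\nabla u+\nabla u^T\|_{L^1(Q')}, \tag{6.1}$$
where $C$ depends only on the aspect ratio. We also use the Sobolev–Poincaré inequality [4]: on a square, the $L^2$ distance of a function from its mean is at most an absolute constant times its total variation.

**THEOREM 6.1.** *Let $n\to\infty$ through (2.1), and let $X$ be admissible in $Q=[0,qs]^2$ with $|X|\ge n$. Then eventually $|X|=n$. After a possible reflection in a diagonal, $X$ is obtained from $\Lambda\cap Q$ by moving each point by $o(1)$, uniformly.*

*Proof.* We may pass to subsequences throughout. By Theorem 5.2, $\sum W$ is bounded. Put $L=qs$ and $Q'=[3,L-3]^2$. The triangles cover $(1,L-1)^2$.

*Step 1: there is a congruent copy $\Lambda'$ of $\Lambda$ with*
$$\sum_{z\in X}\operatorname{dist}(z,\Lambda')^2\le C. \tag{6.2}$$
On a triangle without long sides put $\zeta=e^{6i\theta}$, where $\theta$ is the direction of one of its sides. On other triangles put $\zeta=0$. The total variation of $\zeta$ in $Q'$ is at most $C\sum W$. Hence $\|\zeta-\zeta_0\|_{L^2(Q')}\le C$ for some $|\zeta_0|=1$. Let $\Lambda_0$ be the rotated lattice corresponding to $\zeta_0$.

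On all but boundedly many triangles, $\tilde K$ and $|\zeta-\zeta_0|$ are below a small fixed threshold. On these triangles we round the edge vectors to $\Lambda_0$. The rounding errors are the increments of a locally defined, piecewise affine displacement $u$, with $u(z)\equiv z\pmod{\Lambda_0}$ at the vertices. Its symmetric gradient is $O(K+|\zeta-\zeta_0|^2)$, and so is bounded in $L^1$.

Enclose the remaining triangles in squares of a large fixed size $R$, with mutual distances tending to infinity. Each square is either centred on $\partial Q'$ or recedes from it.

Cover the annulus of width $R$ around an interior square by four overlapping rectangles, and apply (6.1) to each. The resulting rigid motions differ by $O(1/R)$ on the overlaps. So the period of $u$ around the annulus is $O(1/R)$. It lies in $\Lambda_0$, and therefore vanishes.

Thus $u$ is single-valued outside the squares, and it extends into them at bounded cost. Apply (6.1) on $Q'$. Since $\|\nabla u\|_{L^2}\le C$, the angle of $\rho$ is $O(1/L)$. So $z\mapsto z-\rho(z)$ differs from an isometry by $O(1/L)$, and (6.2) follows for the points in $Q'$. Apart from $O(1)$ points near the corners, the other points are joined to $Q'$ by chains of triangles of bounded length. This gives (6.2) in full.

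*Step 2: alignment.* Fix $\delta>0$. All but boundedly many boundary edges have $E\le\delta$ and endpoints within $\delta$ of $\Lambda'$. By (5.4) and Lemma 4.1(iii), the orientation of $\Lambda'$ tends to a multiple of $30^\circ$. After a reflection it tends to that of $\Lambda$.

Again by (5.4), points of $\Lambda'$ within $2\delta$ of a given wall occur at bounded intervals along it. Since the tilt tends to zero, they lie on one lattice line. As $\delta$ is arbitrary, $\Lambda'$ is uniformly $o(1)$-close on $Q$ to $\Lambda$ or to $\Lambda+(\frac12,0)$. Let $\Lambda_1$ be the part of that lattice in $[0,p/2]\times[0,qs]$. It has $n$ or $n-1$ points, respectively.

*Step 3: excluding defects.* Fix a small $\delta$. Mark the points of $X$ farther than $\delta$ from $\Lambda_1$, and the points of $\Lambda_1$ farther than $\delta$ from $X$. Also mark the four corners and a triangle with largest $\tilde K$. By (6.2) and $|X|\ge n$, there are boundedly many marks. Group them around centres whose mutual distances tend to infinity, so that each centre either lies on a given wall or recedes from it.

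Fix $\varepsilon>0$. By (6.2), the Cauchy–Schwarz inequality, and the divergence of the harmonic series, each group is surrounded by a lattice path of bounded length along which the displacements of $X$ from $\Lambda_1$ add up to at most $\varepsilon$. The path is closed or ends on the walls. By symmetry, suppose that the region it encloses meets neither the top nor the right wall.

Let $M_l$ be $M$ in the frame of the left wall. For a bottom boundary edge $e=(w,\Delta y)$, put
$$E'(e)=g(e)+2w-2+M_l(e)+\tfrac2{\sqrt3}\Delta y .$$
We claim that $E'\ge0$. For unit edges this follows from
$$0\le M_1(90^\circ-\tau)-\tfrac2{\sqrt3}\sin\tau\le\tfrac2{\sqrt3}\sin2\tau+2\cos\tau-2 .$$
On $[0,30^\circ]$ the middle term is at most $0.85\sin\tau$ and the right one is at least $1.46\sin\tau$. On $[30^\circ,60^\circ]$ use concavity. Lengthening a short edge changes the corresponding middle term by at most $0.703t$, and increases the right one by at least $0.82t$. For long edges,
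$$E'\ge\tfrac4{\sqrt3}\tau+\sqrt2(2\cos\tau-c_0\sin\tau)-2\ge0.82,$$
which exceeds the deficit $0.536$ of an ear.

Now form, over the enclosed region,
$$\mathcal C=\sum_T\big(\tilde K-M_l(\partial T)\big)+\sum_{\rm left}E+\sum_{\rm bottom}E'+\Big(2x_0+\tfrac2{\sqrt3}y_0\Big).$$
The last term is included only if the region contains the corner, and $(x_0,y_0)$ is the point of $X$ nearest to it. By Lemma 5.1, after decreasing $\eta$ if necessary, $\mathcal C$ is at least $\eta\sum\tilde K$ plus this corner term.

On the other hand, the terms involving $M_l$, $w$, and $\Delta y$ telescope. So $\mathcal C$ is at most $\frac8{\sqrt3}$ times the area, minus twice the number of triangles and boundary edges, plus terms that depend only on the surrounding path. For $\Lambda_1$ equality holds. By Euler's formula,
$$\mathcal C(X)\le\mathcal C(\Lambda_1)+4\big(\#\Lambda_1\text{ enclosed}-\#X\text{ enclosed}\big)+C\varepsilon+o(1).$$
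Here $\mathcal C(\Lambda_1)=1$ at each corner of the shifted lattice, and $\mathcal C(\Lambda_1)=0$ in all other cases. Summing over the regions gives $\sum\mathcal C(X)\le C\varepsilon+o(1)$ for either lattice.

Hence $\max\tilde K\to0$, and there is a point within $o(1)$ of each corner. So on every ball of fixed radius the triangles approach a perfect lattice, which by (6.2) is that of $\Lambda_1$. In the limit, all points of $\Lambda_1$ off the walls are occupied, and so are the corners. This leaves room for further points only at the points of $\Lambda_1$ on the walls. In the shifted lattice each corner point blocks two of these, so that $|X|<n$. Therefore $\Lambda_1\subset\Lambda$, and every one of its points is occupied. □

## 7. Optimality of the candidate

Let $X\subset[0,L]^2$ be an optimal packing of $n$ points, so that $L\le L^*$. Apply Theorem 6.1 to a slight dilation and perturbation of $X$, extended to an admissible packing. This labels the points of $X$ by the sites of $[0,p]\times[0,q]$.

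### 7.1. Unfolding

Project each point with a boundary label onto its wall, or onto its corner. Let $d$ be the distance moved, with $d=0$ at other sites. Extend the result to all sites by reflection in the walls; this passage to a torus also appears in [3].

Write the positions as $(i/2,js)+u(i,j)$. Then $u$ is odd, and
$$u(i,-j)=\overline{u(i,j)},\qquad u(i+2p,j)=u(i,j)+(2\alpha,0),\qquad u(i,j+2q)=u(i,j)-(0,2\beta).$$
Sums below extend over one period.

An *edge* $e$ runs from $(i,j)$ to $(i+1,j+1)$. Let $\Delta$ denote the increment along it, and let $d(e)$ be the sum of $d$ at its ends. Projection lengthens edges, so
$$|v+\Delta u|^2\ge1+d(e)/2. \tag{7.1}$$

*Line $k$* is the set of sites with $i-j=2k$, and *level $m$* is the row $j=mq$. A *strip* lies between consecutive lines. A *window* is the part of a strip between consecutive levels. Since $\gcd(2p,2q)=4$, there are two strips modulo periods, and they are interchanged by $(i,j)\mapsto(-i,-j)$.

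For $i+j$ odd, let $h(i,j)=u_1(i+1,j)-u_1(i-1,j)$. On the levels, the packing condition gives
$$h\ge-C(d^2+d'^2), \tag{7.2}$$
where $d,d'$ belong to the two sites. Off the levels, and for $p\nmid i$, it gives $h\ge-C(u_2(i+1,j)-u_2(i-1,j))^2$.

### 7.2. A first estimate

**LEMMA 7.1.** *We have $\max|\Delta u|=o(1/L)$, $\alpha\sim\alpha^*$, and $\beta\sim\beta^*$.*

*Proof.* Put $J=\sum|\Delta u|^2$ and $f=u\cdot v$. By (7.1), $\Delta f\ge d(e)/4-|\Delta u|^2/2$. By (3.1), (3.2), and $L\le L^*$, we have $\sum\Delta f=q\alpha-\sqrt3p\beta<0$. Hence
$$\sum|\Delta f|+\sum d\le CJ,\qquad L^*-L\le C(J+L^{-2})/L. \tag{7.3}$$

For $i+j$ odd, let $D$ and $D'$ be the horizontal and vertical central differences of $f$. Let $\bar D,\bar D'$ be those of $f(i,-j)$. Then $h=D+\bar D$, and $D=\bar D$ when $p\mid i$ or $q\mid j$.

Along a strip, $D$ changes only by increments $\Delta f$ on the two bounding lines. So where $p\mid i$, we can compare $h$ with its value at an end of the same window. Together with the bounds of §7.1 this gives $\sum h^-\le CJ$. Since $D$ has mean $\alpha/p$ on each strip, we also obtain
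$$\max|\Delta u|\le C(J+L^{-2}). \tag{7.4}$$

Summation by parts gives $\sum(D\bar D'-D'\bar D)=O(|\alpha\beta|)$. Each of $D+D'$ and $\bar D-\bar D'$ is a sum of two increments $\Delta f$, and all differences are $o(1)$. Therefore $\sum D\bar D=o(J)+O(L^{-2})$, and
$$J\le C\sum h^2+CL^{-2}.$$
The sum of $h$ in each row is $2\alpha\le C/L$. Hence $\sum h^2\le C/L+o(1)\sum h^-$, which gives $J\le C/L$.

To improve this, fix an integer $R$. For $1\le k,l\le R$, consider $f(i+2k-1,j)-f(i-2l+1,j)$. Move both sites along their lines to each of the next $R$ even levels. Since $q/p\to1/\sqrt3$, for large $n$ the resulting $R$ intervals are disjoint modulo periods, and so are the $2R$ line segments used. By (7.3), the average of this difference over $k,l$ is at most $C/(RL)$. The same holds for $f(i,-j)$. Thus
$$h(i,j)\le\frac C{RL}+\sum_{|i'-i|\le2R}h^-(i',j).$$
Multiply by $h^+$ and sum, using $\sum h^+\le C$ and (7.4). We get $\sum h^2\le C/(RL)+CR/L^2$. As $R$ is arbitrary, $J=o(1/L)$. Now apply (7.3) and (7.4). □

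### 7.3. The exact value

Let $2t_1$ be the largest value of $h$ on the levels, so that $0<t_1=o(1/L)$. Choose $t_2\sim t_1/\sqrt3$ so that $t=(t_1,t_2)$ satisfies $|v+\bar t|=1$. Put
$$\phi=\tfrac12\Big(\frac{u_1}{t_1}+\frac{u_2}{t_2}\Big),\qquad \hat A=\frac\alpha{t_1},\qquad\hat B=\frac\beta{t_2}.$$
Then $u(i,j)=\phi(i,j)t+\phi(i,-j)\bar t$ and $\Phi(L,\hat A,\hat B)=0$. We shall show that $\phi=F$.

For an edge $e$, let $G$ be the increment of $\phi$ along $e$. Let $S$ be its increment along the mirror image of $e$, which is a *rung* crossing a window. Then $\Delta u=Gt+S\bar t$, and
$$|v+\Delta u|^2-1=G\,t\cdot(2v+Gt+2S\bar t)-S(1-S)|t|^2 .$$
The factor after $G$ is $(2+o(1))t_1$. With $\delta=d/(10t_1)$, (7.1) gives
$$G\ge2\delta(e)+\lambda_eS(1-S),\qquad0<\lambda_e\le C|t|. \tag{7.5}$$
Put $\tilde G=G-\delta(e)$ and $\mathcal N=\sum\tilde G^-$. By Lemma 7.1,
$$\tilde G^-\le o(1/L)\,\big(\operatorname{dist}(S,[0,1])-\delta(e)\big)^+. \tag{7.6}$$

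The sites $(pi',qj')$ are *centres*. The point reflection in a centre preserves $G$, $S$, and $\delta$. The centres on line $k$ lie at the levels $ka+lp_0$, $l\in\mathbb Z$. There $\phi=(kw+l\gamma)/2$, where
$$w=\hat Ab-\hat Ba,\qquad\gamma=\hat Aq_0-\hat Bp_0 .$$

Let the largest $h$ on the levels occur between lines $k$ and $k+1$, at level $m$. There $\phi$ increases by exactly 1. Let $m_0\le m$ be the last level at which line $k$ has a centre. Let $\Pi$ consist of line $k$ from level $m_0$ to $m$, and of line $k+1$ from level $m$ to $m_0+a+p_0$. Its two outer ends are centres, so
$$\frac{w+\gamma}2=1+\Sigma,\qquad\Sigma:=\sum_\Pi G. \tag{7.7}$$
Define $Z=\mathcal N+\sum_\Pi(|\tilde G|+\delta(e))$.

**LEMMA 7.2.** *We have $\mathcal N=o(1)Z$, $\Sigma\ge Z/2$, and $w\ge1-o(1)Z$. If $Z=0$, then $S\in\{0,1\}$ on $\Pi$.*

*Proof.* Put $\rho=m-m_0$, and measure levels from $m_0$ modulo $2p_0$. The images of $\Pi$ under periods and point reflections cover

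- $[-\rho,\rho]$ on line $k$,
- $[\rho,\,2p_0+2a-\rho]$ on line $k+1$,
- $[2a-\rho,\,2a+\rho]$ on line $k+2$.

So every window has a side that is an image of a part of $\Pi$. By symmetry let it be the left side. Let $Z'$ be the sum of $|\tilde G|+\delta(e)$ on that side and of $\tilde G^-$ on the right side. The values $Z'$ of all windows add up to at most $CZ$.

On the left side $\phi$ varies by at most $Z'$. On the right side it decreases by at most $Z'$ in total. At the top of the window the horizontal increment is at most 1. Hence every rung has $S\le1+CZ'$.

At the bottom, by (7.2), the horizontal increment is at least $-o(1)(\delta_{\rm left}+\delta_{\rm right})$. The first edge of the right side gains $\delta_{\rm right}$, up to $Z'$. The only rung that precedes this gain has $\delta(e)\ge\delta_{\rm right}$. Consequently every rung satisfies
$$\operatorname{dist}(S,[0,1])\le\delta(e)+CZ'. \tag{7.8}$$
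A window has $q$ rungs, so (7.6) gives $\mathcal N=o(1)Z$. Then $\Sigma\ge Z-3\mathcal N\ge Z/2$.

Next, follow line $k$ from level $m-2a$ to level $m$, and take two horizontal steps to the right. The ends of this path differ by the period $(2pb,2qa)$, so $\phi$ increases along it by $w$. The part along the line contributes at least $\delta(\text{start})-\mathcal N$. The first horizontal step contributes 1. The second contributes at least $-o(1)(Z+\delta(\text{start}))$, by (7.2). Thus $w\ge1-o(1)Z$.

If $Z=0$, then $G=\delta=0$ on $\Pi$. There (7.8) gives $S\in[0,1]$, and (7.5) gives $S(1-S)\le0$. □

Put $\omega=w-1$. Solving for $\hat A,\hat B$ and using (7.7), we find
$$\hat A=A+(p_0+a)\omega-2a\Sigma,\qquad\hat B=B+(q_0+b)\omega-2b\Sigma .$$
In particular $\hat BA-\hat AB=2(\omega-\Sigma)$. By Lemma 7.1, $\hat A\to\infty$ and $\hat A/\hat B\to\sqrt3$. So the last two terms of $\Phi(L^*,\hat A,\hat B)$ add up to $\kappa+O(L^{-3}(|\omega|+\Sigma))$.

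Since $\Phi$ increases with its first argument on $[L,L^*]$, (3.1) gives
$$0\le\frac A{\alpha^*}\Phi(L^*,\hat A,\hat B)=\Big(2-\frac{(p_0+a)\kappa}{\alpha^*}+o(1)\Big)\omega-2\Big(1-\frac{a\kappa}{\alpha^*}+o(1)\Big)\Sigma .$$
By (3.2), for large $n$ this implies
$$2\omega^++0.1\,\Sigma\le3\omega^- .$$
But $\omega^-=o(1)Z$ and $\Sigma\ge Z/2$. Hence $Z=\Sigma=\omega=0$. It follows that $(\hat A,\hat B)=(A,B)$, that $L=L^*$, and that $t$ is the vector of §3.

### 7.4. The structure

We now have $w=\gamma=1$. Also $G\ge\delta(e)\ge0$ on all edges, and $G=0$ on $\Pi$. Between consecutive centres of a line $\phi$ increases by $\frac12$, so $\Pi$ contains no such segment. Therefore $m>m_0+a$.

A reflection of the square acts on the unfolded packing as a translation by a centre. We may thus take the centre of line $k+1$ at level $m_0+a$ as the origin. Then $k=-1$ and $0<m<A$. Moreover, $\phi=-\frac12$ on line $-1$ between levels $-a$ and $m$, and $\phi=\frac12$ on line $0$ between levels $m$ and $p_0$.

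The edge from $(-1,1)$ to $(0,2)$ belongs to $\Pi$. It has
$$S=\phi(1,1)-\phi(0,2)=\phi(1,1)+\tfrac12\ge\tfrac12 .$$
By Lemma 7.2, $S=1$. So $\phi=\frac12$ on line 0 from $(1,1)$ up to level $p_0$.

Let $O$ be the centre of line $-1$ at level $A$, where $\phi(O)=0$. The edge from $O+(0,-2)$ to $O+(1,-1)$ belongs to $\Pi$. It has $S=\frac12-\phi(O-(1,1))\ge\frac12$, so again $S=1$. Hence $\phi=-\frac12$ on line $-1$ from level $-a$ up to $O-(1,1)$.

Thus $\phi=F$ on a segment between consecutive centres of each of the two lines. Both functions are odd and have the same increments under the periods, so $\phi=F$ everywhere.

Every nonsingular site lies on an edge with $G=0$, and so has $d=0$. Hence $X$ agrees with (3.3) except at the two singular corners. A point near such a corner can be moved towards the corner, or away from it if it is already there. By Lemma 3.1 no other point can be moved. This proves Theorem 2.1. □

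## 8. Summary and future work

For all large members of the family (2.1), we have determined the optimum value and all optimal packings. Each of them has a billiard fault and exactly two free circles, so a continuum of global optimizers occurs for infinitely many $n$.

Section 6 uses compactness, and we do not know the first $n$ from which Theorem 2.1 holds. Some threshold is necessary: for $n=32$, equation (2.2) gives $1/L^*\approx0.210$, while $m_{32}\approx0.213$ [7]. The local argument of §7 depends on the inequality $11<3+5\sqrt3$ in (3.2), and is specific to this family. We leave open whether the number of free circles in optimal packings is unbounded.

## REFERENCES

[1] P. Amore and T. Morales, *Efficient algorithms for the dense packing of congruent circles inside a square*, arXiv:2102.01537.

[2] D.W. Boll, J. Donovan, R.L. Graham, and B.D. Lubachevsky, *Improving dense packings of equal disks in a square*, Electron. J. Combin. 7 (2000), R46.

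[3] R. Connelly, M. Funkhouser, V. Kuperberg, and E. Solomonides, *Packings of equal disks in a square torus*, Discrete Comput. Geom. 58 (2017), pp. 614–642.

[4] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[5] J.H. Folkman and R.L. Graham, *A packing inequality for compact convex subsets of the plane*, Canad. Math. Bull. 12 (1969), pp. 745–752.

[6] R.L. Graham and B.D. Lubachevsky, *Repeated patterns of dense packings of equal disks in a square*, Electron. J. Combin. 3 (1996), R16.

[7] M.Cs. Markót, *Improved interval methods for solving circle packing problems in the unit square*, J. Global Optim. 81 (2021), pp. 773–803.

[8] M.Cs. Markót and T. Csendes, *A new verified optimization technique for the "packing circles in a unit square" problems*, SIAM J. Optim. 16 (2005), pp. 193–219.

[9] K.J. Nurmela and P.R.J. Östergård, *More optimal packings of equal circles in a square*, Discrete Comput. Geom. 22 (1999), pp. 439–457.

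[10] K.J. Nurmela, P.R.J. Östergård, and R. aus dem Spring, *Asymptotic behavior of optimal circle packings in a square*, Canad. Math. Bull. 42 (1999), pp. 380–385.

[11] N. Oler, *A finite packing problem*, Canad. Math. Bull. 4 (1961), pp. 153–155.

[12] R. Temam, *Mathematical Problems in Plasticity*, Gauthier-Villars, Paris, 1985, Chapter II.
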